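# Time-uniform error bounds for the forecast–assimilation process with model error, under detectability and stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crisan and Ghil proved that a wrongly initialized optimal filter stays within bounded expected Wasserstein distance of the correct one, for bounded perturbations of linear systems and under hypotheses on the unknown filter. We give conditions on the coefficients and priors alone, and we let the filter use a wrong model as well as a wrong prior. Suppose that the true and forecast models lie within uniform distance $\varepsilon$ of a detectable and stabilizable linear model, that the true prior has finite variance, and that the wrong prior has a Gaussian moment. Then the mean-square Wasserstein distance between the two filters is at most $C\varepsilon^2$ plus an exponentially decaying transient. The signal may be unstable, partially observed and driven by degenerate noise. Large $\varepsilon$ is allowed under a range condition on the forecast noise. Detectability and stabilizability are necessary for this estimate, and the order $\varepsilon^2$ cannot be improved in general. We also treat Lipschitz nonlinear reference models that constant gains can make contracting, both through the observations and through the noise. For these we prove a time-uniform bound whose long-time value tends to zero with $\varepsilon$.

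> A forecaster knows neither the initial state of the atmosphere nor its exact equations of motion. The first error is made once, while the second is renewed at every instant, and instabilities amplify both. This paper gives conditions under which Bayesian data assimilation (DA) controls both errors for all time. Two requirements emerge: the observations must see the unstable degrees of freedom, and the noise in the forecast model must be able to move them.

## I. Introduction and motivation

### A. Model error in the forecast–assimilation cycle

A scalar example shows what one may hope for. Let
$$dX=aX\,dt+b\,dV,\qquad dY=X\,dt+dW,\qquad a,b>0,$$
and suppose that the forecaster adds a spurious constant $\varepsilon$ to the drift. Without observations, the forecast separates from the truth like $e^{at}$. With the steady Kalman–Bucy gain $a+\sqrt{a^2+b^2}$, the difference $e$ between the biased and correct analyses obeys
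$$\dot e=-\sqrt{a^2+b^2}\;e+\varepsilon .$$
The forecast–assimilation (FA) process thus forgets its initial error and retains an error proportional to the bias.

In a nonlinear model the gain is random and depends on the whole conditional distribution. Crisan and Ghil [1, Theorem 1] consider drifts and observation functions that are linear up to bounded terms, and they bound the expected distance between two differently initialized filters. They assume that both conditional covariances have uniformly bounded eighth moments. They also assume that a random matrix built from the wrong filter generates an exponentially stable flow, with a moment bound on the inverse flow. The verification of these hypotheses and the treatment of model error are left open there.

Our purpose is to obtain such a bound without any hypothesis on the filter, to determine its size, and to extend it to wrong models.

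### B. A sketch of the mathematical formulation

We compare two probability measures computed from the same data; see Table I.

| Symbol | In DA | In filtering |
|---|---|---|
| $\pi_t$ | ideal analysis | conditional law under the true model and prior |
| $\pi'_t$ | forecaster's analysis | misspecified filter, run on the true data |
| $\varepsilon$ | size of nonlinearity and model error | distance of both models from a reference model |

*Table I. Notation. Primes never denote derivatives.*

Let $W_2$ be the quadratic Wasserstein distance. The conclusion of [1] is that $\sup_t\mathbb EW_2(\pi_t,\pi'_t)<\infty$ when the two models coincide. For a linear reference model, under assumptions (A1)–(A5) of Sec. II B, we prove
$$\mathbb EW_2^2(\pi_t,\pi'_t)\le C_*e^{-ct}+C\varepsilon^2,$$
where $c$ and $C$ do not depend on the priors. Under these assumptions the filters need not merge, even when the model is exact. The last term therefore cannot be removed.

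Section II reviews earlier work and sets out the assumptions. The theorems are stated in Sec. III and discussed in Sec. IV. Complete proofs are in the Appendix.

## II. Mathematical framework

### A. Prior results

The results closest to ours fall into four groups.

- **Linear models with a wrong prior.** Ocone and Pardoux [2] proved stability under detectability and stabilizability, and [1, Theorem 2] gives convergence in $W_2$. Nguyen and Park [3] obtain almost sure exponential convergence in $W_2$ and in total variation. They assume detectability, nondegenerate noise and a tail condition on the priors.

- **Nonlinear models with a wrong prior.** Van Handel [4] treats unstable signals under uniform observability, which he verifies for a class of fully observed diffusions. Douc et al. [5] obtain exponential forgetting in discrete time when the observations localize the whole state. Tong and van Handel [6] allow degenerate noise for ergodic signals.

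- **Wrong models.** Time-uniform robustness is known under mixing or recurrence assumptions on the signal [7–9]. González et al. [10] obtain a total variation bound that is linear in the one-step model error, assuming that prediction and updating jointly contract.

- **Nearly linear models.** In discrete time, Calvello et al. [11] compare the optimal filter with Gaussian approximations over a finite horizon. Del Moral and Gerber [12] give time-uniform bounds for a linearized Kalman filter, along data sequences whose one-step misfit is uniformly bounded.

To our knowledge, none of these results bounds the error of a misspecified nonlinear filter for an unstable, partially observed signal with degenerate noise.

We borrow several ideas. The relative entropy of observation laws was used in filter stability by Clark, Ocone and Coumarbatch [13]. Sanz-Alonso and Stuart [14] bound the error of the correctly specified filter by that of an observer. Steering one solution toward another through the noise is the generalized coupling of [15]; see also [6]. The iteration in Lemma 4 is of Datko type [16], and detectability and stabilizability play analogous roles in deterministic full-information estimation [17]. The sequential coupling in Lemma 7 follows Marton [18] and Talagrand [19].

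### B. The present setting

A *model* is a triple $\mathsf M=(f,\sigma,h)$. Here $f:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times p}$ are globally Lipschitz, and $h:\mathbb R^d\to\mathbb R^n$ is Borel with at most linear growth. It defines the signal and the observations by
$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dV_t,\qquad dY_t=h(X_t)\,dt+dW_t,\qquad Y_0=0, \tag{1}$$
where $X_0$ and the standard Brownian motions $V,W$ are independent. We write $\mathcal Y_t=\sigma(Y_s:s\le t)$, and $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm.

The data come from $\mathsf M$ with $X_0\sim\pi_0$. Their law is $\mathbb P$, with expectation $\mathbb E$. The forecaster uses a model $\mathsf M'=(f',\sigma',h')$ and a prior $\mu$, with law $\mathbb Q$. In both cases the law of $Y$ on $[0,t]$ is equivalent to Wiener measure. Hence both functionals
$$\pi_t=\mathbb P(X_t\in\cdot\mid\mathcal Y_t),\qquad \pi'_t=\mathbb Q(X_t\in\cdot\mid\mathcal Y_t)$$
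can be evaluated on the true data. When $\mathsf M'=\mathsf M$, the process $\pi'$ is the one denoted by $\pi^\mu$ in [1].

Call $g:\mathbb R^d\to\mathbb R^d$ *contracting* if, for some inner product $\langle\cdot,\cdot\rangle_S$ and some rate $\lambda>0$,
$$\langle x-z,\,g(x)-g(z)\rangle_S\le-\lambda|x-z|_S^2\qquad\text{for all }x,z .$$
Fix a *reference model* $\mathsf M_0=(f_0,B,h_0)$, with $f_0,h_0$ globally Lipschitz and $B$ constant. We assume the following.

**(A1) Detectability.** The map $f_0-Kh_0$ is contracting for some matrix $K$.

**(A2) Stabilizability.** The map $x\mapsto f_0(x)-BLx$ is contracting for some matrix $L$.

The two inner products may differ. If $f_0(x)=Fx$ and $h_0(x)=Hx$, Lyapunov's theorem shows that these conditions are exactly detectability of $(F,H)$ and stabilizability of $(F,B)$.

Fix $\varepsilon_0\in(0,1]$ so small that (A2) still holds, with the same $L$, the same inner product and half the rate, for every matrix within $\varepsilon_0$ of $B$.

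**(A3) Bounded perturbations.** For some $\varepsilon\in[0,\infty)$, each of $|f-f_0|$, $|\sigma-B|$, $|h-h_0|$ is at most $\varepsilon$ everywhere. The same holds for $f',\sigma',h'$.

**(A4) Forecast noise.** There is a bounded Lipschitz $G:\mathbb R^d\to\mathbb R^{p\times p}$ with $|\sigma'G-B|\le\varepsilon_0$ everywhere.

**(A5) Priors.** The prior $\pi_0$ has a finite second moment, and $\int e^{a|x|^2}\mu(dx)<\infty$ for some $a>0$.

Assumption (A4) holds with $G=I$ if $\sigma'=B$ or $\varepsilon\le\varepsilon_0$. It also holds if $\sigma'\sigma'^\top$ is uniformly positive definite, with $G=\sigma'^\top(\sigma'\sigma'^\top)^{-1}B$. The two priors may be mutually singular.

Constants $c,C>0$ depend only on the reference model and on upper bounds for $|\sigma|$, $|\sigma'|$ and $|G|$. In particular, they do not depend on the Lipschitz constants of $\mathsf M$ or $\mathsf M'$. Constants $C_*$ may also depend on $\varepsilon$, $\pi_0$ and $\mu$. All may change from line to line, and none depends on time.

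## III. Main results

**Theorem 1 (nonlinear reference model).** *Assume (A1)–(A5).*

*(a) For all $t\ge0$,*
$$\mathbb EW_2^2(\pi_t,\pi'_t)\le\mathbb E\int|x-X_t|^2\,\pi'_t(dx)\le C_*e^{-ct}+C(1+\varepsilon^2). \tag{2}$$

*(b) For every $\delta>0$ there is $\varepsilon_\delta>0$, depending only on $\delta$ and the reference model, such that $\varepsilon\le\varepsilon_\delta$ implies*
$$\limsup_{t\to\infty}\mathbb EW_2^2(\pi_t,\pi'_t)\le\delta .$$

The proof occupies Secs. B and C of the Appendix. It is organized around the relative entropy $k(t)$ of the true law of the data on $[0,t]$ with respect to the forecaster's law. Stabilizability bounds the increase of $k$ *after* a time $s$ by the distance between the filters at time $s$. Detectability bounds that distance by the discounted increase of $k$ *before* time $s$. The two inequalities can be iterated however large their constants are, and this gives (a). For (b), we show that the filters are close at the end of any long window on which $k$ hardly increases.

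For a linear reference model, let $\mathcal N(m_t,P_t)$ be its Kalman–Bucy filter, started from $\delta_0$ and run on the true data:
$$dm=Fm\,dt+PH^\top(dY-Hm\,dt),\qquad \dot P=FP+PF^\top+BB^\top-PH^\top HP, \tag{3}$$
with $m_0=0$ and $P_0=0$.

**Theorem 2 (linear reference model).** *Let $f_0(x)=Fx$ and $h_0(x)=Hx$, with $(F,H)$ detectable and $(F,B)$ stabilizable. Assume (A3)–(A5). Then, for all $t\ge0$,*
$$\mathbb EW_2^2(\pi_t,\pi'_t)\le C_*e^{-ct}+C\varepsilon^2 . \tag{4}$$
*The same bound holds with either filter replaced by $\mathcal N(m_t,P_t)$.*

The proof is in Sec. D of the Appendix. The perturbations need not lie in the range of the noise, so the signal laws of the different models may be mutually singular. A stable auxiliary equation converts the perturbations into a shift of the noise and a displacement of the state, both controlled by $\varepsilon$ and the entropy. A conditional transport inequality then removes the constant $1$ from the bound on $W_2$.

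**Theorem 3 (necessity and sharpness).** *Consider linear reference models. The following hold with $\mathsf M'=\mathsf M$, $\sigma=B$ and point-mass priors.*

*(a) If $(F,H)$ is not detectable or $(F,B)$ is not stabilizable, then already for $\varepsilon=0$ the priors can be chosen so that $\inf_t\mathbb EW_2(\pi_t,\pi'_t)$ is arbitrarily large.*

*(b) If $(F,B)$ is not stabilizable, then for every $\varepsilon>0$ there are priors and a model satisfying (A3) for which $\mathbb EW_2(\pi_t,\pi'_t)\to\infty$.*

*(c) There is a detectable and stabilizable triple, with $F$ unstable, such that for every $\varepsilon>0$ some priors and some model satisfying (A3) give $W_2(\pi_t,\pi'_t)=2\varepsilon$ for all $t$.*

Thus (4) holds for all models and priors satisfying (A3)–(A5) if and only if the linear reference model is detectable and stabilizable. Theorem 3 and the next three remarks are proved in Sec. E of the Appendix.

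**Remark 1 (comparison with [1]).** With $\mathsf M'=\mathsf M$, estimate (4) gives the conclusion of [1, Theorem 1], and it shows that the long-time distance is at most proportional to the size of the nonlinearity. With $\varepsilon=0$ it is an exponential, mean-square counterpart of [1, Theorem 2]. The two sets of hypotheses are not nested: we assume nothing about the filter, but we restrict $\sigma$ and the tails of $\mu$. The tail condition cannot be weakened to finiteness of all moments.

**Remark 2 (small noise).** Under (A1)–(A5), multiply both noises in both models by $\eta>0$. If $f,h,f',h'$ are within $\varepsilon_1$ of the reference coefficients, then
$$\limsup_{t\to\infty}\mathbb E\int|x-X_t|^2\,\pi'_t(dx)\le C(\eta^2+\varepsilon_1^2),$$
with $C$ independent of $\eta$.

**Remark 3 (perfect models).** If $\mathsf M'=\mathsf M$ and $\pi_0$ has finite relative entropy with respect to $\mu$, then (A1), (A3) and (A5) already give $\sup_t\mathbb EW_2^2(\pi_t,\pi'_t)<\infty$. This includes deterministic dynamics.

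## IV. Conclusions and further work

### A. Summary

Under the stated conditions on the forecast noise and the priors, we have obtained two results.

1. Around a detectable and stabilizable linear model, the long-time Wasserstein error of the FA process is at most proportional to the size of the nonlinearity and model error. Both algebraic conditions are necessary, and the order is optimal in general.
2. Around a nonlinear model satisfying (A1) and (A2), the error is bounded for all time, and its long-time value vanishes with the perturbation.

### B. Discussion

*Where to put model noise.* Observing the unstable directions is not enough to correct an arbitrary prior. By Theorem 3(b), the filter can diverge if one unstable or neutral mode receives no noise, even when every variable is observed. Conversely, the nonlinear example in Sec. E shows that it suffices to observe and perturb a complement of a uniformly contracting subspace.

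*Nonlinear rates.* Theorem 1(b) gives no rate in $\varepsilon$ or in time. We do not know whether (4) holds for every reference model satisfying (A1) and (A2). For nonlinear reference models, we claim only that these two conditions are sufficient.

*Other errors.* We have treated the exact Bayesian filter of a wrong model, with the correct observation-noise covariance. Errors in that covariance and the sampling errors of ensemble methods are not covered.

## Appendix. Rigorous definitions and proofs

### A. Relative entropy and transport

Write $\mathrm{KL}(\alpha|\beta)$ for relative entropy. We use its chain rule, its joint convexity and its monotonicity under measurable maps, as well as the inequalities of Pinsker and of Donsker–Varadhan [20]:
$$|\alpha(\psi)-\beta(\psi)|\le\|\psi\|_\infty\sqrt{2\,\mathrm{KL}(\alpha|\beta)},\qquad \alpha(\psi)\le\mathrm{KL}(\alpha|\beta)+\log\beta(e^\psi).$$
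We also use four standard facts.

**(F1)** [21, 22] Let $N$ be a Brownian motion in some filtration and let $v$ be progressively measurable. The law of $N+\int_0^\cdot v\,ds$ on $[0,T]$ has relative entropy at most $\frac12E\int_0^T|v|^2ds$ with respect to Wiener measure. The same holds conditionally on the initial $\sigma$-field.

**(F2)** [21, 22] Under $\mathbb Q$, let $(\mathcal F_s)$ be generated by an initial variable and an independent Brownian motion $N$. Let $\Gamma$ be equivalent to $\mathbb Q$ on $\mathcal F_t$, with finite relative entropy. There is a progressively measurable $u$ such that $N-\int_0^\cdot u\,ds$ is an $(\mathcal F_s)$-Brownian motion under $\Gamma$, and
$$\tfrac12E_\Gamma\int_s^t|u_r|^2dr=\mathrm{KL}(\Gamma|\mathbb Q)\big|_{\mathcal F_t}-\mathrm{KL}(\Gamma|\mathbb Q)\big|_{\mathcal F_s},\qquad s\le t .$$

**(F3)** [19] For every positive semidefinite $\Sigma$,
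$$W_2^2(\alpha,\mathcal N(0,\Sigma))\le2|\Sigma|\,\mathrm{KL}(\alpha|\mathcal N(0,\Sigma)).$$
This is Talagrand's inequality on the range of $\Sigma$.

**(F4)** [2, 23] If $(F,H)$ is detectable and $(F,B)$ is stabilizable, the solution of the Riccati equation in (3) converges to a matrix $P_\infty$, and all eigenvalues of $F-P_\infty H^\top H$ have negative real part.

By (F4), the solution of $\dot\Phi_t=(F-P_tH^\top H)\Phi_t$ with $\Phi_0=I$ decays exponentially.

Fix $\lambda\in(0,1]$ that is a valid rate in (A1), and in (A2) for all matrices within $\varepsilon_0$ of $B$. In the proof of Theorem 2, decrease it so that also $|\Phi_t|\le Ce^{-\lambda t}$. Put
$$\gamma=\lambda/2,\qquad N=(V,W),\qquad \mathcal F_s=\sigma(X_0,N_r:r\le s).$$

### B. Proof of Theorem 1(a)

Define
$$w(t)=\mathbb EW_2^2(\pi_t,\pi'_t),\qquad k(t)=\mathrm{KL}\big(\mathrm{Law}_{\mathbb P}(Y_{[0,t]})\,\big|\,\mathrm{Law}_{\mathbb Q}(Y_{[0,t]})\big).$$

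**Lemma 1.** *Let $x,z\in\mathbb R^d$ and $T>0$. There are processes $(X,Z,Y)$ on $[0,T]$ such that $(X,Y)$ follows $\mathsf M$ from $x$ and*
$$E|X_T-Z_T|^2+\mathrm{KL}\big(\mathrm{Law}(Z,Y)\,\big|\,Q^z\big)\le C|x-z|^2+C\varepsilon^2T, \tag{5}$$
*where $Q^z$ is the law of the signal and observations of $\mathsf M'$ started from $z$. Consequently, $k$ is finite and*
$$k(t)-k(s)\le Cw(s)+C\varepsilon^2(t-s),\qquad 0\le s\le t. \tag{6}$$

*Proof.* Let $(X,Y)$ solve (1) from $x$. Define $Z$ by $Z_0=z$ and
$$dZ=f'(Z)\,dt+\sigma'(Z)(dV+v^1dt),\qquad v^1=-G(Z)L(Z-X).$$
The coefficients are locally Lipschitz with linear growth, so there is a unique strong solution. Put $v^2=h(X)-h'(Z)$, so that $dY=h'(Z)\,dt+(dW+v^2dt)$.

Let $e=Z-X$. By (A3), its drift differs by at most $2\varepsilon$ from
$$f_0(Z)-f_0(X)-\sigma'(Z)G(Z)Le,$$
and its diffusion coefficient has norm at most $2\varepsilon$. Apply Itô's formula in the inner product of (A2). Using (A4) and Young's inequality, we get
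$$E|e_T|_S^2+\lambda E\int_0^T|e_s|_S^2\,ds\le|x-z|_S^2+C\varepsilon^2T .$$
The shift $v=(v^1,v^2)$ satisfies $|v|\le C|e|+2\varepsilon$. By (F1), the law of $N+\int v\,ds$ has relative entropy at most $C|x-z|^2+C\varepsilon^2T$. The pair $(Z,Y)$ is the image of this shifted noise under the solution map of $\mathsf M'$. This proves (5).

Given $\mathcal Y_s$, the later increments of the data follow $\mathsf M$ started from $\pi_s$ under $\mathbb P$, and $\mathsf M'$ started from $\pi'_s$ under $\mathbb Q$. Integrate (5) over an optimal coupling of $\pi_s$ and $\pi'_s$. Convexity and the chain rule give (6). The case $s=0$ shows that $k(t)\le C_*(1+t)$. ∎

The innovation theorem and Girsanov's formula give, as in [13],
$$k(t)=\tfrac12\,\mathbb E\int_0^t|\pi_s(h)-\pi'_s(h')|^2ds .$$
In particular, $k$ is nondecreasing and absolutely continuous. Its discounted increase is
$$\Psi(t)=\int_0^te^{-\gamma(t-s)}\,\dot k(s)\,ds .$$

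Let $\Lambda_t$ be the density of the true law of $Y_{[0,t]}$ with respect to the forecaster's law. For fixed $t$, define on the forecaster's probability space
$$d\Gamma=\Lambda_t(Y)\,d\mathbb Q .$$
Under $\Gamma$, the data have their true law. Since the density depends only on the data, the conditional law of $X_t$ given $\mathcal Y_t$ is still $\pi'_t$.

**Lemma 2.** *Under $\Gamma$ we have $dN=d\hat N+u\,ds$ on $[0,t]$, where $\hat N$ is a Brownian motion, and*
$$E_\Gamma\int_0^te^{-\gamma(t-s)}|u_s|^2ds\le2\Psi(t),\qquad e^{-2\lambda t}E_\Gamma|X_0|^2\le C_*e^{-\gamma t}. \tag{7}$$

*Proof.* The entropy of $\Gamma$ relative to $\mathbb Q$ equals $k(t)$ on $\mathcal F_t$. On $\mathcal F_s$ it is at least $k(s)$, because $\mathcal Y_s\subset\mathcal F_s$. Thus (F2) gives
$$\tfrac12E_\Gamma\int_s^t|u_r|^2dr\le k(t)-k(s)\qquad\text{for every }s\le t .$$
The weight in (7) is a positive mixture of indicators of intervals $[s,t]$:
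$$e^{-\gamma(t-r)}=e^{-\gamma t}+\int_0^t\gamma e^{-\gamma(t-s)}\mathbf 1_{\{s\le r\}}\,ds .$$
The first bound follows. The second follows from
$$aE_\Gamma|X_0|^2\le k(t)+\log\int e^{a|x|^2}\mu(dx)$$
and $k(t)\le C_*(1+t)$. ∎

Lemmas 3 and 7 below use (A4) and (A5) only through (7). They therefore also hold with $(\mathbb P,\mathsf M,\pi_t)$ in place of $(\Gamma,\mathsf M',\pi'_t)$, in which case $u=0$.

Put $g=f_0-Kh_0$, and let the observer $\hat x$ solve
$$d\hat x=g(\hat x)\,dt+K\,dY,\qquad \hat x_0=0 .$$
It is a function of the data alone.

**Lemma 3.** *Under $\Gamma$, we have $|X_t-\hat x_t|\le\xi+\rho$ for nonnegative random variables with*
$$E_\Gamma\xi^4\le C,\qquad E_\Gamma\rho^2\le C_*e^{-\gamma t}+C\varepsilon^2+C\Psi(t).$$

*Proof.* Let $\Xi_s=(\sigma'(X_s),-K)$, which is bounded. By (A3),
$$d(X-\hat x)=[g(X)-g(\hat x)+r]\,ds+\Xi\,(d\hat N+u\,ds),\qquad |r|\le C\varepsilon .$$
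The process $\zeta_s=\int_0^se^{-(s-q)}\Xi_q\,d\hat N_q$ has uniformly bounded fourth moments, by the Burkholder–Davis–Gundy inequality. The difference $y=X-\hat x-\zeta$ is absolutely continuous, with
$$\dot y=g(\hat x+y+\zeta)-g(\hat x)+\zeta+r+\Xi u .$$
Since $g$ is Lipschitz and contracting, in the norm of (A1) we have, almost everywhere,
$$\frac{d}{ds}|y|_S\le-\lambda|y|_S+C(|\zeta|+\varepsilon+|u|).$$
We may therefore take
$$\xi=|\zeta_t|+C\int_0^te^{-\lambda(t-s)}|\zeta_s|\,ds,$$
$$\rho=C\Big(e^{-\lambda t}|X_0-\hat x_0|+\varepsilon+\int_0^te^{-\lambda(t-s)}|u_s|\,ds\Big).$$
Minkowski's inequality bounds $\xi$. The Cauchy–Schwarz inequality and (7) bound $\rho$. ∎

**Lemma 4.** *Let $D\ge\varepsilon^2$, and suppose that $w(s)\le C_*e^{-\gamma s}+CD+C\Psi(s)$ for all $s$. Then $\Psi(t)\le C_*e^{-ct}+CD$ for all $t$.*

*Proof.* Since $\dot\Psi+\gamma\Psi=\dot k$, estimate (6) gives a constant $A\ge1$, with the same dependence as $C$, such that for every $T>0$ and $s\le t\le s+T$,
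$$\Psi(t)+\gamma\int_s^t\Psi(r)\,dr=\Psi(s)+k(t)-k(s)\le A\Psi(s)+b(s). \tag{8}$$
Here $b(s)=C_*e^{-\gamma s}+CD(1+T)$, and $A$ does not depend on $T$.

Take $T=2A^2/\gamma$. By (8), some $r\in[s,s+T]$ satisfies $\Psi(r)\le(A\Psi(s)+b(s))/(2A^2)$. Applying (8) on $[r,s+T]$ gives
$$\Psi(s+T)\le\tfrac12\Psi(s)+2b(s).$$
Since $\Psi\le k(T)$ on $[0,T]$, iteration proves the claim for any $c<\min(\gamma,T^{-1}\log2)$. ∎

*Proof of Theorem 1(a).* Given the data, the true state has law $\pi_t$. The product coupling therefore gives the first inequality in (2). By Lemma 3, under $\Gamma$ and under $\mathbb P$,
$$\begin{aligned}\mathbb E\int|x-X_t|^2\pi'_t(dx)&\le2E_\Gamma|X_t-\hat x_t|^2+2\,\mathbb E|X_t-\hat x_t|^2\\&\le C_*e^{-\gamma t}+C(1+\varepsilon^2)+C\Psi(t).\end{aligned}\tag{9}$$
Apply Lemma 4 with $D=1+\varepsilon^2$, and insert the result in (9). ∎

### C. Proof of Theorem 1(b)

We first prove a forgetting property of the reference model that is uniform in the location of the prior. A *test function* is a measurable $\varphi(x,Y)\in[0,1]$ that is 1-Lipschitz in $x$ and may depend arbitrarily on the data path.

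When a time $s$ has been fixed, $P^\alpha$ and $E^\alpha$ refer to the reference model restarted at time $s$ from the law $\alpha$, with the earlier data frozen. We write $P^x$ when $\alpha=\delta_x$.

**Lemma 5.** *For $R,\eta>0$ there is $T_0(R,\eta)$, otherwise depending only on the reference model, with the following property. Start the reference model from a law $\nu$ such that $\int|x-x_0|^2\nu(dx)\le R$ for some $x_0$. Then, for $T\ge T_0$ and every test function depending on the data on $[0,T]$,*
$$E\Big|E[\varphi(X_T,Y)\mid X_0,\mathcal Y_T]-E[\varphi(X_T,Y)\mid\mathcal Y_T]\Big|\le\eta .$$

*Proof.* Put
$$U_s=E[\varphi(X_T,Y)\mid\mathcal F_s\vee\mathcal Y_T],\qquad \bar U=E[\varphi(X_T,Y)\mid\mathcal Y_T].$$
Let $\tau>0$, $J\in\mathbb N$ and $T\ge J\tau$. Since $U$ is a martingale with values in $[0,1]$, some $s\in\{0,\tau,\dots,(J-1)\tau\}$ satisfies
$$E|U_{s+\tau}-U_s|^2\le1/J . \tag{10}$$
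By Jensen's inequality, $E|U_0-\bar U|\le E|U_s-\bar U|$. It suffices to bound the latter.

*Step 1: reduction to two points.* Let $\alpha$ be the conditional law of $X_s$ given $\mathcal Y_s$. The proof of Lemma 3, with $\varepsilon=0$, $u=0$ and $\hat x_0=x_0$, gives
$$q:=E\iint|x-z|^2\alpha(dx)\alpha(dz)\le C(1+R).$$
Freeze the data up to time $s$. Let $M(x)=E^x[\varphi(X_T,Y)\mid Y]$, and let $\ell(x)$ be the density of the data law under $P^x$ with respect to that under $P^\alpha$. We take versions that are jointly measurable in $x$ and the data. The Markov property and Bayes' formula give
$$U_s=M(X_s),\qquad \bar U=\int M\ell\,d\alpha,\qquad \int\ell\,d\alpha=1 .$$
For $r>1$, split according to whether $\ell(x)>r$:
$$\begin{aligned}E\big[|U_s-\bar U|\,\big|\,\mathcal Y_s\big]&\le\iint E^\alpha\big[\ell(x)\ell(z)|M(x)-M(z)|\big]\,\alpha(dx)\alpha(dz)\\&\le\int P^x(\ell(x)>r)\,\alpha(dx)+r\iint E^z|M(x)-M(z)|\,\alpha(dx)\alpha(dz).\end{aligned}\tag{11}$$
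Lemma 1 with $\varepsilon=0$, together with convexity, gives $E^x\log\ell(x)\le C\int|x-z|^2\alpha(dz)$, uniformly in $T$. Also $E^x\log^-\ell(x)\le1$. The first term on the last line of (11) therefore has expectation at most $(1+Cq)/\log r$.

*Step 2: nearby points.* Let $|x-z|\le b$. Under $P^x$, construct $Z$ and $v$ as in Lemma 1, with both models equal to $\mathsf M_0$, $G=I$ and $Z_s=z$. The noise cancels in $Z-X$. Hence, pathwise,
$$|Z_t-X_t|+|v_t|\le Cb\,e^{-\lambda(t-s)} .$$
Let
$$\mathcal E_t=\exp\Big(-\int_s^tv\cdot dN-\tfrac12\int_s^t|v|^2\Big).$$
By Girsanov's theorem, $(Z,Y)$ follows the reference model from $z$ under $\mathcal E_T\,dP^x$. The bound on $v$ and Itô's isometry give
$$E^x\mathcal E_T^2\le C_b,\qquad E^x|\mathcal E_T-\mathcal E_{s+\tau}|\le C_be^{-\lambda\tau},$$
with $C_b$ independent of $s,T,x,z$.

The sign $\chi$ of $M(z)-M(x)$ is a function of the data. Consequently,
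$$\begin{aligned}E^z|M(z)-M(x)|&=E^x\big[\mathcal E_T\,\chi\,(\varphi(Z_T,Y)-M(x))\big]\\&\le C_be^{-\lambda\tau}+E^x\big[\mathcal E_{s+\tau}\,\chi\,(\varphi(X_T,Y)-M(x))\big]\\&=C_be^{-\lambda\tau}+E^x\big[\mathcal E_{s+\tau}\,\chi\,(U_{s+\tau}-U_s)\big]\\&\le C_be^{-\lambda\tau}+C_b\big(E^x|U_{s+\tau}-U_s|^2\big)^{1/2}.\end{aligned}$$
The third line follows by conditioning on $\mathcal F_{s+\tau}\vee\mathcal Y_T$.

*Step 3: choice of parameters.* Pairs with $|x-z|>b$ have expected $\alpha\otimes\alpha$-mass at most $q/b^2$. Averaging (11) and using (10), we obtain
$$E|U_s-\bar U|\le\frac{1+Cq}{\log r}+r\Big(\frac q{b^2}+C_be^{-\lambda\tau}+C_bJ^{-1/2}\Big).$$
Choose $r$, then $b$, then $\tau$ and $J$, and put $T_0=J\tau$. ∎

From now on in this subsection, take $\varepsilon\le\varepsilon_0$ and $G=I$. The constants $C$ then depend only on the reference model. The meaning of "sufficiently large" for times may also depend on the models and priors.

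**Lemma 6.** *For every $\delta>0$ there are $T,\theta>0$, depending only on $\delta$ and the reference model, such that for $\varepsilon\le\theta$ and all sufficiently large $t$,*
$$k(t)-k(t-T)\le\theta\quad\Longrightarrow\quad w(t)\le\delta .$$

*Proof.* Let $\eta\in(0,1)$, $T\ge T_0(1/\eta,\eta)$ and $s=t-T$. Assume that $\varepsilon\le\theta\le\varepsilon_0$ and $k(t)-k(s)\le\theta$. Put $\nu=(\pi_s+\pi'_s)/2$. For large $t$, the proof of part (a) gives
$$\Psi(s)\le C,\qquad \mathbb E\int|x-\hat x_s|^2\nu(dx)\le C . \tag{12}$$

*Step 1: a bounded distance.* Let $\mathsf d$ be the transport distance with cost $|x-z|\wedge1$. Its Kantorovich dual is a supremum over a countable family of 1-Lipschitz functions with values in $[0,1]$. Selecting a near-maximizer for each data path gives a test function with
$$\mathbb E\,\mathsf d(\pi_t,\pi'_t)\le\eta+\mathbb E\varphi(X_t,Y)-E_\Gamma\varphi(X_t,Y).$$
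The data have the same law under $\mathbb P$ and $\Gamma$. We may therefore replace $\varphi$ on the right by
$$\psi(x,Y)=\varphi(x,Y)-E^\nu[\varphi(X_t,Y)\mid Y].$$
This function is bounded by $1$ and is 1-Lipschitz in $x$. Below it is evaluated at $(X_t,Y)$.

Since $\pi_s\le2\nu$ and $\pi'_s\le2\nu$, both $|E^{\pi_s}\psi|$ and $|E^{\pi'_s}\psi|$ are at most $2E^\nu\big|E^\nu[\psi\mid X_s,Y]\big|$. By Lemma 5, this is at most $2\eta$ whenever $\int|x-\hat x_s|^2\nu(dx)\le1/\eta$. Markov's inequality and (12) give
$$\mathbb E|E^{\pi_s}\psi|+\mathbb E|E^{\pi'_s}\psi|\le C\eta .$$

Apply (5) to the pair of models $(\mathsf M,\mathsf M_0)$, with $z=x$. The Lipschitz property of $\psi$ and Pinsker's inequality yield
$$\big|\mathbb E\psi-\mathbb E\,E^{\pi_s}\psi\big|\le C\varepsilon\sqrt T .$$

Next, $\mathrm{KL}(\Gamma\,|\,\Lambda_s\mathbb Q)=k(t)-k(s)\le\theta$. Under $\Lambda_s\mathbb Q$, the data up to time $s$ have their true law, and the process then follows $\mathsf M'$ from $\pi'_s$. Pinsker's inequality and (5) for the pair $(\mathsf M',\mathsf M_0)$ give
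$$\big|E_\Gamma\psi-\mathbb E\,E^{\pi'_s}\psi\big|\le\sqrt{2\theta}+C\varepsilon\sqrt T .$$
Together, these estimates show that
$$\mathbb E\,\mathsf d(\pi_t,\pi'_t)\le C\big(\eta+\sqrt\theta+\theta\sqrt T\big). \tag{13}$$

*Step 2: passage to $W_2$.* For $b\ge1$ and all $x,z$,
$$|x-z|^2\le12b^2\,(|x-z|\wedge1)+3(|x-\hat x_t|-b)_+^2+3(|z-\hat x_t|-b)_+^2 .$$
Integrate over a coupling that is optimal for $\mathsf d$. Bound the last two terms by Lemma 3, under $\mathbb P$ and under $\Gamma$, using $(\xi+\rho-b)_+^2\le2\xi^4/b^2+2\rho^2$. Since $\Psi(t)\le e^{-\gamma T}\Psi(s)+\theta$, estimates (12) and (13) give
$$w(t)\le Cb^2\big(\eta+\sqrt\theta+\theta\sqrt T\big)+C\big(b^{-2}+e^{-\gamma T}+\theta\big)+C_*e^{-\gamma t}.$$
Choose $b,\eta,T,\theta$ in this order, and then take $t$ large. ∎

*Proof of Theorem 1(b).* Let $C_1$ be the constant in (6). Apply Lemma 6 to $\delta$, obtaining $(T_1,\theta_1)$. Apply it again to $\delta_2=\theta_1/(2C_1)$, obtaining $(T_2,\theta_2)$. Assume $\varepsilon\le\min(\theta_1,\theta_2)$.

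For an integer $J$ and large $t$, divide $[t-T_1-JT_2,\;t-T_1]$ into $J$ intervals of length $T_2$. By (6) and part (a), on one of them $k$ increases by at most
$$C/J+C\varepsilon^2T_2 .$$
Choose $J$ large and then $\varepsilon$ small, so that this is at most $\theta_2$. The right endpoint $t_0$ of that interval satisfies $w(t_0)\le\delta_2$. By (6) again,
$$k(t)-k(t-T_1)\le k(t)-k(t_0)\le\tfrac12\theta_1+C_1\varepsilon^2(T_1+JT_2)\le\theta_1,$$
after a further decrease of $\varepsilon$. Lemma 6 gives $w(t)\le\delta$ for all large $t$. All restrictions on $\varepsilon$ depend only on $\delta$ and the reference model. ∎

### D. Proof of Theorem 2

**Lemma 7.** *Under the assumptions of Theorem 2,*
$$\mathbb EW_2^2\big(\pi'_t,\mathcal N(m_t,P_t)\big)\le C_*e^{-\gamma t}+C\varepsilon^2+C\Psi(t).$$

*Proof.* Work under $\Gamma$.

*Step 1: moving the perturbations into the noise.* Define $Z_0=0$ and
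$$dZ=(F-BL)Z\,ds+(f'(X)-FX)\,ds+(\sigma'(X)-B)\,dV .$$
Put
$$\bar X=X-Z,\qquad \beta=(\beta^1,\beta^2)=\big(LZ,\;HZ+h'(X)-HX\big).$$
Subtraction gives
$$d\bar X=F\bar X\,ds+B(dV+\beta^1ds),\qquad dY=H\bar X\,ds+(dW+\beta^2ds).$$
Thus $(\bar X,Y)$ solves the linear reference equations, driven by $\hat N+\int(u+\beta)\,ds$.

We have $|e^{(F-BL)s}|\le Ce^{-\lambda s}$ and $|\sigma'-B|\le\min(\varepsilon,C)$. Variation of constants, Itô's isometry and the Cauchy–Schwarz inequality give
$$E_\Gamma|Z_s|^2\le C\varepsilon^2+CE_\Gamma\int_0^se^{-\lambda(s-r)}|u_r|^2dr .$$
Since $\gamma<\lambda$, Fubini's theorem and (7) imply
$$E_\Gamma|Z_t|^2+\kappa\le C\big(\varepsilon^2+\Psi(t)\big),\qquad \kappa:=E_\Gamma\int_0^te^{-\gamma(t-s)}|u_s+\beta_s|^2ds . \tag{14}$$

*Step 2: a decomposition of the state.* Let $m^s_t(x)$ be the Kalman–Bucy mean at time $t$ when that filter is started from $\delta_x$ at time $s$. It is defined pathwise, and
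$$m^t_t(x)=x,\qquad m^0_t(x)=m_t+\Phi_tx .$$
Put $s_j=\min(j,t)$ and, for $0\le j<\lceil t\rceil$,
$$\Delta_j=m_t^{s_{j+1}}(\bar X_{s_{j+1}})-m_t^{s_j}(\bar X_{s_j}).$$
The sum telescopes, so
$$X_t=m_t+\Phi_tX_0+Z_t+\sum_j\Delta_j . \tag{15}$$

Suppose for a moment that the linear equations are started at time $s_j$ from a fixed point and driven by Brownian motion. By the Markov property, $\Delta_j$ is then the change in the conditional mean of $\bar X_t$ when $\bar X_{s_{j+1}}$ is revealed in addition to the data on $[s_j,t]$. Gaussian orthogonality shows that $\Delta_j$ is independent of these data and has law $\mathcal N(0,\Sigma_j)$, where
$$\Sigma_j=P_{t-s_j}-P_{t-s_{j+1}} .$$
Differentiating the Riccati equation gives $\dot P_s=\Phi_sBB^\top\Phi_s^\top$. Therefore
$$|\Sigma_j|\le Ce^{-2\lambda(t-s_j)},\qquad \sum_j\Sigma_j=P_t . \tag{16}$$

*Step 3: conditional entropy.* Return to $\Gamma$, and put $\mathcal G_j=\mathcal F_{s_j}\vee\mathcal Y_t$. Given $\mathcal F_{s_j}$, the pair consisting of $\Delta_j$ and the data increments on $[s_j,t]$ is a fixed function of the driving noise on $[s_j,t]$. Under Wiener measure, this pair has the product law found in Step 2. Hence (F1) and the chain rule give
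$$E_\Gamma\,\mathrm{KL}\big(\mathrm{Law}_\Gamma(\Delta_j\mid\mathcal G_j)\,\big|\,\mathcal N(0,\Sigma_j)\big)\le\tfrac12E_\Gamma\int_{s_j}^t|u+\beta|^2ds\le\tfrac12e^{\gamma(t-s_j)}\kappa . \tag{17}$$

*Step 4: a coupling independent of the data.* Enlarge the space by independent uniform variables $\upsilon_j$. Optimal couplings can be chosen measurably [24, Corollary 5.22]. We can thus construct $\tilde\Delta_j$, measurable with respect to $\mathcal G_j\vee\sigma(\Delta_j,\upsilon_j)$, such that given $\mathcal G_j$ it has law $\mathcal N(0,\Sigma_j)$ and is optimally coupled with $\Delta_j$. By (F3), (16) and (17),
$$E_\Gamma|\Delta_j-\tilde\Delta_j|^2\le Ce^{-(2\lambda-\gamma)(t-s_j)}\kappa . \tag{18}$$

The variable $\tilde\Delta_j$ is independent of $\mathcal G_j\vee\sigma(\upsilon_i:i<j)$. The data and all earlier $\tilde\Delta_i$ are measurable with respect to this $\sigma$-field, because $\Delta_i$ is $\mathcal G_{i+1}$-measurable. It follows that $\sum_j\tilde\Delta_j$ has law $\mathcal N(0,P_t)$ and is independent of $\mathcal Y_t$.

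Given the data, the pair $\big(X_t,\;m_t+\sum_j\tilde\Delta_j\big)$ is therefore a coupling of $\pi'_t$ and $\mathcal N(m_t,P_t)$. By (15), (18) and Minkowski's inequality,
$$\Big(\mathbb EW_2^2\big(\pi'_t,\mathcal N(m_t,P_t)\big)\Big)^{1/2}\le\|\Phi_tX_0\|_{L^2(\Gamma)}+\|Z_t\|_{L^2(\Gamma)}+C\sqrt\kappa .$$
Estimates (7) and (14) finish the proof. ∎

*Proof of Theorem 2.* Lemma 7 and its counterpart under $\mathbb P$ give
$$w(t)\le C_*e^{-\gamma t}+C\varepsilon^2+C\Psi(t).$$
Lemma 4 with $D=\varepsilon^2$ yields $\Psi(t)\le C_*e^{-ct}+C\varepsilon^2$. Substitution proves (4) and the two bounds involving the Kalman–Bucy filter. ∎

### E. Proof of Theorem 3 and some simple examples

**Failure of detectability.** By the Hautus criterion, $F$ has a complex eigenvector in $\ker H$ whose eigenvalue has nonnegative real part. Let $v$ be a nonzero real or imaginary part of it. Then $He^{Ft}v=0$ and $\inf_{t\ge0}|e^{Ft}v|>0$.

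Take $\varepsilon=0$, $\pi_0=\delta_0$ and $\mu=\delta_v$. The filter $\pi'_t$ is the translate of $\pi_t$ by $e^{Ft}v$, so $W_2(\pi_t,\pi'_t)=|e^{Ft}v|$. Scaling $v$ proves this case of Theorem 3(a).

**Failure of stabilizability.** There is a complex left eigenvector of $F$ that annihilates $B$ and whose eigenvalue has nonnegative real part. Taking real and imaginary parts gives a linear map $\Pi$ onto $\mathbb R$ or $\mathbb R^2$, and a matrix $A$, with
$$\Pi B=0,\qquad \Pi F=A\Pi,\qquad A+A^\top\ge0 .$$
Take $\pi_0=\delta_0$ and $\mu=\delta_v$, where $\Pi v\ne0$. For $\varepsilon=0$, the process $\Pi X_t$ equals $0$ under $\mathbb P$ and $e^{At}\Pi v$ under $\mathbb Q$. Hence $W_2(\pi_t,\pi'_t)\ge|\Pi v|/|\Pi|$. Scaling $v$ completes the proof of (a).

For (b), let $\Pi^+$ be a right inverse of $\Pi$. Put $\epsilon=\varepsilon/|\Pi^+|$ and
$$f(x)=Fx+\epsilon\,\frac{\Pi^+\Pi x}{\sqrt{1+|\Pi x|^2}},\qquad h(x)=Hx .$$
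Then $z=\Pi X$ solves $\dot z=Az+\epsilon z/\sqrt{1+|z|^2}$. The solution starting from $0$ stays there. The solution starting from $\Pi v$ satisfies $\frac d{dt}|z|\ge\epsilon|z|/\sqrt{1+|z|^2}$, so it tends to infinity. This proves (b).

**Sharpness.** Take
$$F=\mathrm{diag}(1,-1),\qquad B=(1,0)^\top,\qquad H=(1,0). \tag{19}$$
This triple is detectable and stabilizable. Add $\max(-\varepsilon,\min(x_2,\varepsilon))$ to the second component of the drift, so that $x_2=\pm\varepsilon$ are equilibria. The filters started from $(0,\varepsilon)$ and $(0,-\varepsilon)$ have the same first marginal. Their second marginals remain $\delta_\varepsilon$ and $\delta_{-\varepsilon}$. This proves (c). ∎

**The tail condition in Remark 1.** Use (19) with $\varepsilon=0$. Let $\mu$ be the law of $(\xi,e^\xi)$, with $\xi$ standard normal; all its moments are finite. Let $\pi_0$ be the law of $(\zeta,0)$, where $\zeta\ge0$ has finite variance and no exponential moment.

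For $t>0$, the forecaster's conditional mean of $\xi$ is linear in the data. On the true data it equals $\theta\zeta+\xi_1$, where $\theta>0$ and $\xi_1$ is Gaussian and independent of $\zeta$. By Jensen's inequality, the second coordinate has mean at least $e^{-t}e^{\theta\zeta+\xi_1}$ under $\pi'_t$. It vanishes under $\pi_t$. Thus $\mathbb EW_2(\pi_t,\pi'_t)=\infty$ for every $t>0$.

**Proof of Remark 2.** Divide $X$ and $Y$ by $\eta$. The reference coefficients become $f_0(\eta x)/\eta$ and $h_0(\eta x)/\eta$. They have the same Lipschitz constants and satisfy (A1) and (A2) with the same matrices, inner products and rates. The constants $c,C$ in Sec. B depend on the reference model only through these quantities. The new value of $\varepsilon$ is at most $\varepsilon_1/\eta+C$. Apply (2) and multiply by $\eta^2$. ∎

**Proof of Remark 3.** Here $\Psi(t)\le k(t)\le\mathrm{KL}(\pi_0|\mu)$. Lemmas 2 and 3 use (A2) and (A4) only to bound $k$. Hence (9) remains valid, and its right-hand side is bounded. ∎

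**A nonlinear reference model.** Let $\Pi:\mathbb R^d\to\mathbb R^n$ retain the first $n$ coordinates. Let $f_0$ be $\ell$-Lipschitz, and suppose that for some $\lambda_0>0$,
$$\langle e,\,f_0(x+e)-f_0(x)\rangle\le-\lambda_0|e|^2\qquad\text{for all }x\in\mathbb R^d,\ e\in\ker\Pi .$$
No stability is required of the first $n$ coordinates. Take $h_0(x)=\Pi x$ and $B=\Pi^\top$, so that only these coordinates are observed and forced.

Split an arbitrary $e$ orthogonally as $e_1+e_2$, with $e_2\in\ker\Pi$. Adding and subtracting $f_0(x+e_1)$ gives
$$\langle e,\,f_0(x+e)-f_0(x)\rangle\le\ell|e_1|^2+2\ell|e_1||e_2|-\lambda_0|e_2|^2 .$$
Therefore (A1) and (A2) hold with $K=\kappa\Pi^\top$ and $L=\kappa\Pi$, for any $\kappa>\ell+\ell^2/\lambda_0$. Theorem 1 applies to this reference model, although $f_0$ need not be a bounded perturbation of a linear map.

## References

1. D. Crisan and M. Ghil, Asymptotic behavior of the forecast–assimilation process with unstable dynamics, arXiv:2202.02862 (2022).
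2. D. Ocone and E. Pardoux, Asymptotic stability of the optimal filter with respect to its initial condition, *SIAM J. Control Optim.* 34 (1996), 226–243.
3. M. V. H. Nguyen and S. Park, A PDE approach to quantitative asymptotic stability of the optimal filter in the linear detectable setting, arXiv:2610.02850 (2026).
4. R. van Handel, Uniform observability of hidden Markov models and filter stability for unstable signals, *Ann. Appl. Probab.* 19 (2009), 1172–1199.
5. R. Douc, E. Gassiat, B. Landelle and E. Moulines, Forgetting of the initial distribution for nonergodic hidden Markov chains, *Ann. Appl. Probab.* 20 (2010), 1638–1662.
6. X. T. Tong and R. van Handel, Conditional ergodicity in infinite dimension, *Ann. Probab.* 42 (2014), 2243–2313.
7. F. Le Gland and N. Oudjane, Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters, *Ann. Appl. Probab.* 14 (2004), 144–187.
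8. P. Chigansky and R. van Handel, Model robustness of finite state nonlinear filtering over the infinite time horizon, *Ann. Appl. Probab.* 17 (2007), 688–715.
9. M. L. Kleptsyna and A. Yu. Veretennikov, On robustness of discrete time optimal filters, *Math. Methods Statist.* 25 (2016), 207–218.
10. F. González, Ö. D. Akyildiz, D. Crisan and J. Míguez, An operator-theoretic analysis of nonlinear filtering under model misspecification, arXiv:2607.11378 (2026).
11. E. Calvello, P. Monmarché, A. M. Stuart and U. Vaes, Accuracy of the ensemble Kalman filter in the near-linear setting, arXiv:2409.09800 (2024).
12. P. Del Moral and M. Gerber, A perturbation theory for Feynman–Kac models and their particle interpretations, arXiv:2610.21587 (2026).
13. J. M. C. Clark, D. L. Ocone and C. Coumarbatch, Relative entropy and error bounds for filtering of Markov processes, *Math. Control Signals Systems* 12 (1999), 346–360.
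14. D. Sanz-Alonso and A. M. Stuart, Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems, *SIAM/ASA J. Uncertain. Quantif.* 3 (2015), 1200–1220.
15. M. Hairer, J. C. Mattingly and M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, *Probab. Theory Related Fields* 149 (2011), 223–259.
16. R. Datko, Uniform asymptotic stability of evolutionary processes in a Banach space, *SIAM J. Math. Anal.* 3 (1972), 428–445.
17. D. A. Allan and J. B. Rawlings, Robust stability of full information estimation, *SIAM J. Control Optim.* 59 (2021), 3472–3497.
18. K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, *Ann. Probab.* 24 (1996), 857–866.
19. M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996), 587–600.
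20. P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.
21. H. Föllmer, An entropy approach to the time reversal of diffusion processes, in *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 69, Springer, 1985, 156–163.
22. J. Lehec, Representation formula for the entropy and functional inequalities, *Ann. Inst. H. Poincaré Probab. Statist.* 49 (2013), 885–899.
23. H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*, Wiley, 1972.
24. C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
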